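# Arithmetic Sketching with Non-Linear Local Computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** An arithmetic sketching scheme (Boneh, Boyle, Corrigan-Gibbs, Gilboa, and Ishai, CRYPTO 2023) lets servers test whether a secret-shared vector lies in a language. Each server compresses its share with a *linear* map, and the servers securely evaluate a small arithmetic circuit on the results. We ask whether linearity costs anything. If each server may apply a polynomial map to its additive share, can the servers test new languages, or use fewer secure multiplications? Over fields of large characteristic, we prove:

- Two servers can test an explicit family of languages with *four* secure multiplications, although the family has no arithmetic sketching scheme of constant size and degree.
- The gap can be exponential. For every $\eta>0$ and fields of size between $n$ and $2^{n^\eta}$, there is a (non-explicit) language in $\mathbb F^n$ that two servers can test with $O(\log n)$ secure multiplications, while every arithmetic sketching scheme for it needs $\Omega(n^{1/3-\eta})$.
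- With three or more servers, no new languages become testable at constant cost. If the characteristic is large relative to the degree of the local maps, any perfectly complete scheme of constant size and degree yields an arithmetic sketching scheme of constant size and degree.

## 1 Introduction

Systems for private messaging, aggregation, and voting often split a client's vector into additive shares. The servers that hold the shares must then check that the vector is well formed. The lightest checks have two steps [3, 4]:

- Each server *locally* reduces its long share to a few field elements.
- The servers *jointly* evaluate a small arithmetic circuit on these elements, using secure computation.

The second step determines the communication, and its cost is essentially its number of multiplication gates.

Boneh et al. [3] formalized this pattern as *arithmetic sketching*, with a linear first step. Linearity is convenient, since local images of shares are then shares of an image. But nothing in the secret-shared setting requires it: a server holds its share in the clear and can compute on it as it likes. This suggests the following question.

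> *Does arithmetic sketching capture everything that servers can test with local arithmetic followed by a small secure computation?*

The impossibility results of [3] come from two-party communication complexity. They apply to linear and non-linear local steps alike, so they cannot answer the question.

### 1.1 Our contributions

We show that the answer is no for two servers and yes for three, in large characteristic. Table 1 lists the separations.

**Two-server schemes from nilpotent algebras.** In a nilpotent algebra, the exponential is a polynomial map that turns additive shares into multiplicative shares. Two servers can therefore test whether a shared element is the logarithm of a linear form, by securely computing one short inner product (Section 3).

**An exponential gap.** For a suitable random algebra, the inner product has length $O(\log n)$, whereas linear sketches need $\Omega(n^{1/3-\eta})$ multiplications (Section 4). Boolean decision circuits, and the split decision algorithms of [3], do not close the gap. The proof rests on a bound showing that the logarithm has no good low-rank rational approximation.

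**Languages without arithmetic sketching schemes.** For an explicit family of algebras, the inner product has length four, and no linear sketch of constant size and degree works (Section 5). This bound is qualitative: we do not obtain a growth rate.

**From three servers to linear sketches.** Suppose that three or more servers each output $\ell$ field elements to a perfectly complete degree-$d$ decision circuit. If the characteristic is large relative to $\ell$, $d$, and the degree of the local maps, we derive a linear sketch of size $\ell^2$ whose decision degree depends only on $\ell$ and $d$ (Section 6). Thus the languages of Section 5 also separate two servers from three.

**Table 1.** Secure multiplications needed to test our languages. The two-server schemes have degree two and soundness error $1/|\mathbb F|$. The lower bounds allow two-sided error $1/3$.

| Language | Two servers | Linear sketch | Fields |
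|---|---|---|---|
| Random (Thm. 7) | $O(\log n)$ | $\Omega(n^{1/3-\eta})$ | $\mathrm{char}\,\mathbb F> C\log n$, $\ n\le\lvert\mathbb F\rvert\le 2^{n^\eta}$ |
| Explicit (Thm. 13) | $4$ | unbounded | large characteristic |

### 1.2 Related work

Several works compare general algorithms with linear sketches in terms of *size* [12, 13, 16]. Closest to our third result, Hosseini, Lovett, and Yaroslavtsev [10] linearize protocols over $\mathbb F_p^n$ with $\Omega(n\log p)$ players. These works do not charge for the final decision. Our separating languages do have short linear sketches, so in that measure there is no gap. The entire gap lies in the decision circuit.

Polynomial messages are studied in algebraic communication complexity [1, 2, 9], where the referee's polynomial is again free. Our use of Jacobians in Section 6 is in the spirit of Abelson [1]. Two-server schemes of constant size and degree are a randomized relative of constant support-rank [8]. De Castro and Polychroniadou [5] give a non-linear two-server check, which is hash-based and specific to keys of distributed point functions.

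Several of our tools have precedents. Exponentials and logarithms convert between kinds of shares in homomorphic secret sharing [18]. We use Wronskians to eliminate summands as in [14], and ultraproducts to obtain degree bounds as in [6]. Our concentration argument follows the approach of [11]. That algebraic dependence among three parties forces group structure is the theme of [7].

**Notation.** Throughout, $\mathbb F$ is a finite field of size $q$. For an exponent vector $\mu$, we write $|\mu|$ for the sum of its entries.

## 2 A Formalization of Non-Linear Schemes

**Definition 1** (Arithmetic sketching scheme, after [3]). *A scheme for $\mathcal L\subseteq\mathbb F^n$ of size $\ell$ is a distribution over pairs $(Q,D)$, where $Q\in\mathbb F^{\ell\times n}$ and $D$ is an arithmetic circuit. It accepts $x$ if all outputs of $D(Qx)$ are zero. Its completeness error bounds the probability of rejecting any $x\in\mathcal L$. Its soundness error bounds the probability of accepting any $x\notin\mathcal L$.*

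The *degree* and *multiplicative size* of a scheme bound the degree of $D$ and its number of non-scalar multiplications. Unlike [3], we let $D$ depend on the coins and use arbitrary constants. This only strengthens our lower bounds, and our upper bounds can use a fixed $D$.

**Definition 2** ($N$-server scheme). *An $N$-server scheme for $\mathcal L$ of size $\ell$ and local degree $\Delta$ is a distribution over tuples $(f_1,\dots,f_N,D)$. Each $f_i:\mathbb F^n\to\mathbb F^\ell$ is a polynomial map of degree at most $\Delta$, and $D$ is an arithmetic circuit. The scheme accepts shares $x_1,\dots,x_N$ if $D(f_1(x_1),\dots,f_N(x_N))=0$. We require:*

- ***Completeness:*** *if $\sum_i x_i\in\mathcal L$, the scheme always accepts.*
- ***Soundness*** *with error $\epsilon$: if $\sum_i x_i\notin\mathcal L$, it accepts with probability at most $\epsilon$.*

As in [3], a scheme for a family of languages is *universal* if the same $\ell$ and $D$ serve the whole family.

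**Privacy.** On a valid input, $D$ outputs zero. Evaluating $D$ securely therefore reveals nothing else to semi-honest servers.

**Large characteristic.** In characteristic $p$, the map $a\mapsto a^p$ is additive but not linear. We keep the local degree below the characteristic, so that this trivial kind of non-linearity plays no role.

## 3 Two-Server Schemes from Nilpotent Algebras

Fix $m\ge1$ and $J<\mathrm{char}\,\mathbb F$. Let $S$ be the ring $\mathbb F[z_1,\dots,z_m]$ modulo all monomials of degree greater than $J$. Let $\phi:S\to\mathbb F$ be a linear functional that is non-zero on some non-constant monomial. Define the algebra

$$R=S/\{u:\phi(au)=0\text{ for all }a\in S\},$$

and let $\mathfrak m\subset R$ be the ideal generated by $z_1,\dots,z_m$. We write $a(0)$ for the constant term of $a$.

**Fact 3.** *Every linear functional on $\mathfrak m$ has the form $u\mapsto\phi(au)$. There is a non-zero $\zeta\in\mathfrak m$ with $\phi(a\zeta)=a(0)$ for all $a$.*

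*Proof.* The pairing $\phi(au)$ is non-degenerate on $R$. Take $\zeta=z^\mu/\phi(z^\mu)$, where $z^\mu$ has maximal degree subject to $\phi(z^\mu)\neq0$. □

Since $\mathfrak m^{J+1}=0$, the map $\exp(u)=\sum_{i\le J}u^i/i!$ is a group isomorphism from $\mathfrak m$ to $1+\mathfrak m$. For $v\in\mathbb F^m$, put

$$\lambda(v)=-\log(1-\langle v,z\rangle)=\sum_{i=1}^J\frac{\langle v,z\rangle^i}{i}.$$

**Definition 4** (Logarithm languages). *Given $\phi$ and linear maps $M_1,\dots,M_b:\mathbb F^h\to\mathbb F^m$, let*

$$\mathcal L=\{(s,u_1,\dots,u_b)\in\mathbb F^h\times\mathfrak m^b:\ u_j=\lambda(M_js)\text{ in }R\text{ for all }j\}.$$

**Construction 5** (Two-server scheme). *The coins are uniformly random linear functionals $\psi_1,\dots,\psi_b$ on $R$.*

- *On share $(s',u'_1,\dots,u'_b)$, the first server outputs $s'$ and $\alpha=\sum_j\psi_j(\exp(-u'_j))$.*
- *On share $(s'',u''_1,\dots,u''_b)$, the second server outputs*
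$$\beta_0=\sum_j\psi_j\big(\exp(u''_j)(1-\langle M_js'',z\rangle)\big),\qquad \beta_i=\sum_j\psi_j\big(\exp(u''_j)\langle M_j\boldsymbol e_i,z\rangle\big)\quad(1\le i\le h).$$
- *The decision circuit outputs $\alpha-\beta_0+\sum_{i=1}^h s'_i\beta_i$.*

**Theorem 6.** *Construction 5 is a two-server scheme for the language of Definition 4. It has size $h+1$, degree $2$, multiplicative size $h$, local degree $J$, and soundness error $1/q$.*

*Proof.* With $s=s'+s''$ and $u_j=u'_j+u''_j$, the output is

$$\sum_j\psi_j\Big(\exp(u''_j)\cdot\big[\exp(-u_j)-(1-\langle M_js,z\rangle)\big]\Big).$$

The bracket vanishes exactly when $u_j=\lambda(M_js)$, and $\exp(u''_j)$ is a unit. So the output is zero on valid inputs and uniform on invalid ones. □

Given the multiplication table of $R$, the local maps take polynomial time.

**Why linear sketches might fail.** The linear sketch $(s,\sum_j\psi_j(u_j))$ is equally short, but its decision circuit must evaluate a dense polynomial of degree $J$. A better attempt is to check the identity $(1-\langle v,z\rangle)\,du=\langle v,dz\rangle$ among differentials, which is linear in $u$. This works if $R$ is graded. In a non-graded algebra, however, a non-zero element of $\mathfrak m$ can have differential zero, a classical failure of the Poincaré lemma (cf. [17]). The next two sections rule out every other attempt.

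## 4 An Exponential Gap in Multiplicative Size

**Theorem 7.** *For every $\eta\in(0,1/3)$ there is a constant $C$ such that the following holds for all large $n$. If $\mathrm{char}\,\mathbb F>C\log n$ and $n\le q\le2^{n^\eta}$, then there is a language $\mathcal L\subseteq\mathbb F^n$ such that:*

1. *$\mathcal L$ has a two-server scheme of degree $2$ and soundness error $1/q$, whose size, multiplicative size, and local degree are at most $C\log n$.*
2. *Every arithmetic sketching scheme for $\mathcal L$ with completeness and soundness errors at most $1/3$ has multiplicative size $\Omega(n^{1/3-\eta})$.*

**Parameters.** Fix an integer $c\ge10$ with $(c/6)^6>(3c)^{6-\eta}$. Let $k$ be the largest integer with $3(3c)^{3k}\le n$. Put $m=ck$, $J=6k$, and $B_i=\binom{m+i}{i}$. The standard binomial estimates give, for $i\ge 1$ and large $n$,

$$B_{ik}\le(3c)^{ik}\le n^{i/3},\qquad \binom{m+J-1}{J}\ge(c/6)^{6k}>2n^{2-\eta/2}.\tag{1}$$

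We take $\mathcal L=\{(v,\lambda(v)):v\in\mathbb F^m\}$, which is Definition 4 with a single block, for a random $\phi$.

The dimension of $R$ is the rank of the matrix $(\phi(z^\alpha z^\beta))_{\alpha,\beta}$. Rows of degree above $3k$ vanish outside the columns of degree below $3k$, so $\dim R\le2B_{3k}$. Hence the input length is at most $3B_{3k}\le n$. We pad it to $n$ with ignored coordinates, which the lower bound sets to zero.

### 4.1 The logarithm has no low-rank approximation

The *rank* of $y\in\mathbb F[v]\otimes S$ is the least number of terms in an expression $y=\sum_ip_i(v)a_i(z)$. Rank is subadditive and submultiplicative. It does not grow when we pass to a bihomogeneous part.

**Lemma 8.** *If $y\in\mathbb F[v]\otimes S$ and $y(v,0)\ne0$, then*

$$\binom{m+J-1}{J}\le \mathrm{rank}(y\lambda)\cdot B_k+\mathrm{rank}(y)\cdot B_{5k}.$$

*Proof.* Put $g=\langle v,z\rangle$. For $i\le J$, the power $g^i$ has rank $\binom{m+i-1}{i}$, so the ranks of $g^0,\dots,g^i$ sum to $B_i$.

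Choose $\kappa$ such that $y(v,0)$ has a non-zero part of degree $\kappa$. Let $y_i$ and $P_i$ be the parts of $y$ and $y\lambda$ of degree $\kappa+i$ in $v$ and degree $i$ in $z$. Then $P_j=\sum_{i<j}y_i\,g^{j-i}/(j-i)$ for $j\le J$.

The Cauchy matrix $(1/(j-i))$, for $0\le i\le k$ and $5k\le j\le 6k$, is invertible because $\mathrm{char}\,\mathbb F>J$. So there are scalars $\gamma_j$ for which $\sum_j\gamma_j/(j-i)$ equals $1$ at $i=0$ and $0$ at $i=1,\dots,k$. For suitable scalars $\gamma'_i$, it follows that

$$y_0\,g^J=\sum_{j=5k}^{6k}\gamma_j\,g^{J-j}P_j-\sum_{k<i<J}\gamma'_i\,y_i\,g^{J-i}.$$

Since $y_0$ is a non-zero polynomial in $v$ alone, the left side has the same rank as $g^J$. Bounding the rank of the right side term by term gives the claim. □

### 4.2 From rank to indistinguishability

**Proposition 9.** *Let $\ell=\lfloor n^{1/3-\eta}\rfloor$, and let $\mathcal D$ be any set of at most $2^{n^{4/3}}$ functions $\mathbb F^\ell\to[0,1]$. For a $1-o(1)$ fraction of functionals $\phi$, every $\ell$-row matrix $Q$ and every $D\in\mathcal D$ satisfy*

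$$\mathop{\mathbb E}_{v\in\mathbb F^m,\ \tau\in\mathbb F}\Big[D\big(Q(v,\lambda(v))\big)-D\big(Q(v,\lambda(v)+\tau\zeta)\big)\Big]<\frac14 .$$

*Proof idea.* A sketch is described by about $\ell n$ field elements. By Lemma 8, even after it has seen $n^{4/3+\eta/2}$ valid inputs, it cannot predict the $\zeta$-component of the next one. A fixed sketch thus succeeds for so few $\phi$ that a union bound applies. Appendix A gives the full proof. □

*Proof of Theorem 7.* Part 1 is Theorem 6.

For part 2, consider a scheme with $r\le(\ell-1)/2$ multiplications. Replace its outputs by one random linear combination, which adds at most $1/q$ to the soundness error. Each of the $2r$ operands, and the output, is a linear form in the input plus an affine combination of earlier products. So the scheme needs at most $\ell$ queries, and $\ell^2$ field elements describe the rest of its circuit.

Let $\mathcal D$ consist of the acceptance predicates of all such circuits, and choose $\phi$ as in Proposition 9. The input $(v,\lambda(v)+\tau\zeta)$ is invalid unless $\tau=0$. The scheme therefore has advantage at least $1/3-2/q\ge1/4$. Fixing its coins contradicts the proposition. □

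**Remark** (Other decision algorithms). We can enlarge $\mathcal D$ to exclude two more kinds of sketch of size $\ell$. The first kind decides with a Boolean circuit of at most $n$ gates.

The second is a split scheme [3, Section 4.1] with a private circuit $P$ of at most $n$ gates, an arbitrary public predicate, and completeness, soundness, and zero-knowledge errors at most $1/10$. For these, let $D(a)$ be one minus the statistical distance between the outputs of $P$ on $a$ and on $0$. Since $0\in\mathcal L$, the mean of $D(Qx)$ is at least $0.8$ for valid $x$ and at most $0.2$ for invalid $x$.

## 5 Languages Without Arithmetic Sketching Schemes

The counting argument above needs $m$ to grow. We now fix $m=2$ and use many blocks instead.

### 5.1 A degree bound for ridge sums

**Definition 10** (Ridge sum). *Fix scalars $\theta_1,\dots,\theta_b$ in a field $K$, and let $x,y$ be tuples of variables of the same length. A $(b,r)$-ridge sum is a polynomial of the form $\sum_{i=1}^r\prod_{j=1}^bg_{ij}(y+\theta_jx)$, where the $g_{ij}$ are polynomials of any degree.*

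**Lemma 11.** *Let $G(x,y)$ be a non-zero vector of $e$ polynomials, each a $(b,r)$-ridge sum with the same $\theta_j$. Let $E\subseteq K(x)^e$ be the span of the coefficient vectors of $G$ as a polynomial in $y$. Let $\omega(x)$ be the Plücker vector of $E$, scaled to have coprime polynomial entries.*

1. *If $\mathrm{char}\,K=0$, then $\deg\omega\le\Gamma(b,r,e)$, for a function $\Gamma$ of these three numbers alone.*
2. *If $b=2$, $r=1$, and $\mathrm{char}\,K>e\deg G$, then $\deg\omega<e!$ and $\deg\omega\le e\deg G$.*

We prove this in Appendix B.1. By Cramer's rule, $E$ is spanned by vectors whose entries are zero or, up to sign, entries of $\omega$. So $E$ is spanned by vectors of bounded degree.

### 5.2 The separation

**Definition 12** (Language $\mathcal L_{b,k}$). *Put $\kappa=k+1$, $m=2$, $J=6\kappa^3$, and*

$$A_k=\{\kappa\cdot(1+3\kappa i+j,\ \ 5\kappa^2-3\kappa i-2j):0\le i,j\le k\}.$$

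*Let $\phi$ sum the coefficients of the monomials $z^\mu$ with $\mu\in A_k$. For $\mathrm{char}\,\mathbb F>J$, let*

$$\mathcal L_{b,k}=\{(v,v',u_1,\dots,u_b)\in\mathbb F^2\times\mathbb F^2\times\mathfrak m^b:\ u_j=\lambda(v+jv')\text{ for all }j\}.$$

**Theorem 13.** *The languages $\mathcal L_{b,k}$ have a universal two-server scheme of size $5$ and degree $2$, with four multiplications and soundness error $1/q$.*

*In contrast, for all $\ell$ and $d$ there are $b,k,p_0$ such that the following holds whenever $\mathrm{char}\,\mathbb F\ge p_0$. The language $\mathcal L_{b,k}$ has no arithmetic sketching scheme of size $\ell$ and degree $d$ with completeness and soundness errors at most $1/3$.*

The lower bound has two steps. First, a sketch that handles more than $\ell$ blocks must check one of them by a *linear* relation with low-degree coefficients.

**Lemma 14.** *For all $\ell$, $d$, and $b\ge3$ there is a $k$ with the following property. Let $w_1,\dots,w_b\in\mathbb C[x_1,x_2]^\ell$ have any degree, and put $w=\sum_jw_j(v+jv')$. Suppose that for $\ell+1$ indices $j$ there are $t_j\in\mathbb C^\ell$ and a polynomial $D_j$ of degree at most $d$ with*

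$$D_j(v,v',w)\equiv0\qquad\text{and}\qquad D_j(v,v',w+t_j)\not\equiv0.\tag{2}$$

*Then, for one of these $j$, there is $U\in\mathbb C[x_1,x_2]^\ell$ with $\deg U\le k$, $\deg\langle U,w_j\rangle\le k$, and $\langle U,t_j\rangle\ne0$.*

*Proof idea.* The $b$ blocks depend on only four parameters. Even so, Lemma 11 shows that equations of bounded degree cannot distinguish them from independent variables. A sum of $\ell+1$ independent varieties in dimension $\ell$ is invariant under the directions spanned by one summand. Appendix B.2 gives the full proof. □

Second, our algebra admits no such relation that detects $\zeta$.

**Lemma 15.** *Take $\phi$ as in Definition 12, over $\mathbb C$. If $y(x,z)$ and $\phi(y\lambda(x))$ both have degree at most $k$ in $x$, then $y(x,0)=0$.*

*Proof.* We use three properties of $A_k$, all immediate from its definition:

- Its points have both coordinates greater than $k$, and total degree at most $J$.
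- The difference of two distinct points has a coordinate less than $-k$.
- It is an invertible affine image of $\{0,\dots,k\}^2$, so no non-zero polynomial of degree at most $k$ vanishes on it.

Write $y=\sum y_{\gamma,\beta}\,x^\gamma z^\beta$ and $\lambda(x)=\sum_{\mu\neq 0}\pi(\mu)x^\mu z^\mu$, where $\pi(\mu)=(|\mu|-1)!/(\mu_1!\mu_2!)$. The polynomial $\phi(y\lambda)$ is a sum of terms $y_{\gamma,\beta}\,\pi(\mu'-\beta)\,x^{\mu'-\beta+\gamma}$ with $\mu'\in A_k$.

Fix an exponent $\gamma_0$ and a point $\mu\in A_k$. The coefficient of $x^{\mu+\gamma_0}$ is zero, since this monomial has degree above $k$. A term contributes to it only if $\mu'-\mu=\beta+\gamma_0-\gamma$. Both coordinates on the right are at least $-k$, so $\mu'=\mu$ and $\gamma=\gamma_0+\beta$. Hence

$$\sum_{|\beta|\le k}y_{\gamma_0+\beta,\beta}\ \pi(\mu-\beta)=0 .$$

Multiply by $\prod_{i=1}^k(|\mu|-i)/\pi(\mu)$. Writing $(a)_i$ for the falling factorial, we get

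$$\sum_{|\beta|\le k}y_{\gamma_0+\beta,\beta}\ (\mu_1)_{\beta_1}(\mu_2)_{\beta_2}\prod_{i=|\beta|+1}^k(|\mu|-i)=0 .$$

The left side is a polynomial in $\mu$ of degree at most $k$ that vanishes on $A_k$, so it is zero. Its value at $\mu=0$ is $(-1)^kk!\,y_{\gamma_0,0}$. Thus $y_{\gamma_0,0}=0$ for every $\gamma_0$. □

*Proof of Theorem 13.* The upper bound is Theorem 6 with $h=4$. For the lower bound, put $b=3(\ell+1)$ and take $k$ from Lemma 14. Consider the following statement about a field:

> $(\ast)$ There are $a_{ij}\in S$, for $i\le\ell$ and $j\le b$, such that with $w_j(x)=(\phi(a_{ij}\lambda(x)))_{i\le\ell}$ and $t_j=(a_{ij}(0))_{i\le\ell}$, condition (2) holds for $\ell+1$ indices $j$ and some $D_j$ of degree at most $d$.

This statement is false over $\mathbb C$. Otherwise, take $j$ and $U$ from Lemma 14. Then $y=\sum_iU_i(x)a_{ij}(z)$ contradicts Lemma 15.

After clearing the denominators in $\lambda$, statement $(\ast)$ is a single existential sentence in the language of rings. By the Lefschetz principle, it is false in every algebraically closed field of characteristic at least some $p_0$, and hence in its subfields. We take $p_0>3dJ$.

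Now suppose that a scheme exists over such a field $\mathbb F$. Compare a uniformly random valid input with the invalid input obtained by adding $\zeta$ to a random block. Some fixed pair $(Q,D)$ accepts the first with probability at least $1/3$ more than the second.

On valid inputs, each output of $D$ is a polynomial in $(v,v')$ of degree at most $dJ<q/3$. It vanishes with probability at least $1/3$, so it is identically zero by the Schwartz–Zippel lemma. Invalid inputs are rejected with probability at least $1/3$. So for at least $b/3=\ell+1$ blocks $j$, some output becomes a non-zero polynomial when $\zeta$ is added to block $j$.

By Fact 3, row $i$ of $Q$ acts on block $j$ as $u\mapsto\phi(a_{ij}u)$, and adding $\zeta$ to that block shifts the sketch by $t_j$. Absorbing the action of $Q$ on $(v,v')$ into $D$ gives $(\ast)$, a contradiction. □

## 6 From Three-Server Schemes to Arithmetic Sketching

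**Theorem 16.** *Let $N\ge3$. Suppose that $\mathcal L\subseteq\mathbb F^n$ has an $N$-server scheme of size $\ell$, degree $d$, local degree $\Delta$, and soundness error $\epsilon$. Put $e=\binom{2\ell+d}{d}$, and assume $\mathrm{char}\,\mathbb F>ed\Delta$. Then $\mathcal L$ has a perfectly complete arithmetic sketching scheme of size $\ell^2$, degree less than $e!$, and soundness error $\epsilon$.*

The resulting size and degree do not depend on $n$, $N$, or $\Delta$.

*Proof idea.* Fix the coins, and let $x$ be the sum of the first two shares. The linear relations among the monomials in the first two servers' outputs, given $x$, define a subspace $E(x)$. Lemma 11 bounds its degree. Since the two shares are independent, $E(x)$ depends on only $\ell^2$ linear forms in $x$. Whether the scheme accepts all sharings of an input is then a low-degree condition on these forms. Appendix C gives the full proof. □

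**Remark** (A fixed decision circuit). The proof yields a space of polynomials in the sketch, of dimension bounded in terms of $\ell$ and $d$. If $0\in\mathcal L$, their constant terms all vanish. Otherwise, some constant term is non-zero with probability at least $1-\epsilon$. We condition on this event, and choose a basis whose constant terms are $1,0,\dots,0$. In both cases, we pad a basis with zero polynomials to a fixed length. We then absorb the coefficient of each non-constant monomial into one extra query. The circuit now depends only on $\ell$, $d$, and whether $0\in\mathcal L$. The sketch size remains bounded, and the soundness error is at most $\epsilon/(1-\epsilon)$.

Theorems 13 and 16 together separate two servers from three.

**Corollary 17.** *For all $\ell$ and $d$ there are $b$ and $k$ with the following property. For every $\Delta$, in all sufficiently large characteristics, $\mathcal L_{b,k}$ has no three-server scheme of size $\ell$, degree $d$, local degree $\Delta$, and soundness error $1/3$.*

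## 7 Open Questions

Our bounds leave quantitative gaps. Can an explicit language achieve the separation of Theorem 7? Can a constant number of multiplications be separated from $n^{\Omega(1)}$? Theorem 16 increases the sketch size only quadratically, but it may increase the multiplicative size enormously. We do not know whether this loss is necessary.

It would also be useful to know whether non-linear local steps help for languages that arise in applications, and what they can do for threshold secret sharing.

## A Deferred proofs from Section 4

*Proof of Proposition 9.* A *test* consists of linear forms $L_1,\dots,L_\ell$ on $\mathbb F^m$, elements $a_1,\dots,a_\ell\in S$ with at most $n$ terms each, and a function $D\in\mathcal D$. Given $\phi$, the test maps $(v,u)$ to the sketch $(L_i(v)+\phi(a_iu))_{i\le \ell}$.

The set of tests does not depend on $\phi$. Every pair $(Q,D)$ arises from a test, by Fact 3 and because $R$ has a basis of at most $n$ monomials. Since $\dim S=B_{6k}\le q^2$, there are at most $q^{4n\ell}|\mathcal D|\le2^{5n^{4/3}}$ tests.

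Fix a test. Let $w_\phi(v)$ be the sketch of $(v,\lambda(v))$, let $t=(a_i(0))_{i\le\ell}$, and put

$$\delta_\phi(v)=D(w_\phi(v))-\mathop{\mathbb E}_\tau D(w_\phi(v)+\tau t)\in[-1,1].$$

Call $\phi$ *bad* if $\mathbb E_v\,\delta_\phi(v)\ge1/4$, and put $T=\lfloor n^{4/3+\eta/2}\rfloor$. We show that at most a $16\exp(-T/512)$ fraction of all $\phi$ are bad. A union bound over the tests then completes the proof.

If $t=0$, no $\phi$ is bad. Otherwise, let $A$ be the span of the $a_i$, and let $A_0\subset A$ be the hyperplane of elements with constant term zero. Pick $a_*\in A$ with $a_*(0)=1$. Say that $v$ is *fresh* for a subspace $Z\subseteq S$ if $a_*\lambda(v)\notin Z+A_0\lambda(v)$.

**Step 1: if $\dim Z\le\ell T$, at least $7/8$ of all $v$ are fresh.** Treat $v$ as a tuple of indeterminates, and suppose that $a_*\lambda\in Z+A_0\lambda$ over $\mathbb F(v)$. Clearing denominators gives $y\in\mathbb F[v]\otimes A$ with $y(v,0)\ne0$ and $y\lambda\in\mathbb F[v]\otimes Z$. Lemma 8 then yields

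$$\binom{m+J-1}{J}\le\ell TB_k+\ell B_{5k}\le2n^{2-\eta/2},$$

which contradicts (1).

So the map $a\mapsto a\lambda(v)\bmod Z$ has larger generic rank on $A$ than on $A_0$. A non-zero minor of maximal order has degree at most $\ell J$. Every $v$ at which it does not vanish is fresh. By the Schwartz–Zippel lemma, at most a fraction $\ell J/q\le1/8$ of all $v$ are not fresh.

**Step 2: few $\phi$ are bad.** Sample $\phi$ and $v_1,\dots,v_T$ uniformly and independently. Put $Z_j=\sum_{i<j}A\lambda(v_i)$. Let $X_j=\delta_\phi(v_j)$ if $v_j$ is fresh for $Z_j$, and let $X_j=0$ otherwise.

Condition on $v_1,\dots,v_j$ and on the restriction of $\phi$ to $Z_j+A_0\lambda(v_j)$. This fixes $X_1,\dots,X_{j-1}$. It also fixes $w_\phi(v_j)$ except for the summand $\phi(a_*\lambda(v_j))\cdot t$. If $v_j$ is fresh, the scalar $\phi(a_*\lambda(v_j))$ is still uniform, so $X_j$ has conditional mean zero. Azuma's inequality gives

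$$\Pr\Big[\sum_jX_j\ge T/16\Big]\le\exp(-T/512).$$

On the other hand, fix a bad $\phi$. By Step 1, each $X_j$ has mean at least $1/4-1/8$. Since $\sum_jX_j\le T$, the sum is at least $T/16$ with probability at least $1/16$. Comparing the two bounds proves the claim. □

## B Deferred proofs from Section 5

### B.1 Proof of Lemma 11

Let $\sigma$ and $\tau$ be single variables. Expand a non-zero $G\in K(\tau)[\sigma]$ at $\tau=\infty$ as $\tau^i(\bar G(\sigma)+O(1/\tau))$, with $\bar G\ne0$. Put $\nu(G)=\deg\bar G$. Then $\nu$ is additive on products and is zero on non-zero functions of $\tau$. For polynomials $G$, it is unchanged by a substitution $\tau\mapsto\tau+\theta\sigma$.

**Lemma 18.** *In characteristic zero, every non-zero $(b,r)$-ridge sum $G(\sigma,\tau)$ has $\nu(G)\le\Gamma_0(b,r)$, where*

$$\Gamma_0(1,r)=0,\qquad\Gamma_0(b,r)=\Gamma_0(b-1,\ r!\,b^{r^2})+r-1.$$

*The bound $\Gamma_0(2,r)=r-1$ also holds in characteristic $p$ if all the factors $g_{ij}$ have degree less than $p$.*

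*Proof.* For $b=1$, the leading coefficient of $g(\tau+\theta\sigma)$ in $\tau$ is constant.

For $b>1$, substitute to make $\theta_b=0$. Then $G$ lies in the $K(\tau)$-span $V$ of $r$ products of $b-1$ factors each. Choose a basis $H_1,\dots,H_\rho$ of $V$ among these products, and let $W$ be its Wronskian with respect to $\sigma$. By the product rule, $W$ is a $(b-1,\ r!\,b^{r^2})$-ridge sum.

Let $\mathcal O\subset K(\tau)$ be the local ring at infinity. The module $V\cap\mathcal O[\sigma]$ is free of rank $\rho$ and saturated in $\mathcal O[\sigma]$. Its reduction $\bar V\subset K[\sigma]$ therefore has dimension $\rho$. Choose a basis of $\bar V$ with distinct degrees $\nu_1,\dots,\nu_\rho$, and lift it to a basis of $V$. Since $\bar G\in\bar V$, one of the $\nu_i$ equals $\nu(G)$.

The Wronskian of the lifted basis is $W$ times a non-zero function of $\tau$. It reduces to the Wronskian of the basis of $\bar V$. The latter has degree exactly $\sum_i\nu_i-\binom\rho2$, because its top coefficient is a non-zero multiple of $\prod_{i<j}(\nu_j-\nu_i)$. This is the only use of the characteristic. Hence $W\ne0$ and

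$$\nu(W)=\sum_i\nu_i-\binom\rho2\ \ge\ \nu(G)+\binom{\rho-1}2-\binom\rho2\ \ge\ \nu(G)-(r-1).$$

The induction hypothesis, applied to $W$, finishes the proof. □

*Proof of Lemma 11.* Extending $K$ does not change $\omega$, so assume that $K$ is infinite. Choose points $c_1,\dots,c_\rho$ such that the vectors $G(x,c_i)$ form a basis of $E$. Then

$$G(x,y+c_1)\wedge\dots\wedge G(x,y+c_\rho)=W(x,y)\,\omega(x),$$

where $W\ne0$ is a polynomial by Gauss's lemma. In particular, $\deg\omega\le e\deg G$. Every entry on the left is a $(b,\ e!\,r^e)$-ridge sum.

Let $\omega_I$ be an entry of $\omega$ of maximal degree. Substitute $x=x_0+\sigma\xi$ and $y=y_0+\tau\xi$. Choose $x_0,y_0$ with $W(x_0,y_0)\ne0$, and choose $\xi$ so that $\omega_I$ keeps its degree. Then $W\omega_I$ becomes a non-zero $(b,\ e!\,r^e)$-ridge sum in $(\sigma,\tau)$, and $\nu(W\omega_I)\ge\deg\omega$.

Lemma 18 gives part 1 with $\Gamma(b,r,e)=\Gamma_0(b,\ e!\,r^e)$. It also gives part 2, since in that case the factors have degree at most $e\deg G$. □

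### B.2 Proof of Lemma 14

Suppose that every $k$ has a counterexample, and fix a non-principal ultrafilter on $\mathbb N$. Let $K$ and $\Omega$ be the ultrapowers of $\mathbb C$ and $\mathbb C(v,v')$. The field $L=K(v,v')$ is the subfield of $\Omega$ represented by sequences of bounded degree.

The counterexamples define vectors $W_j\in\Omega^\ell$, represented by $w_j(v+jv')$. They also define a set $\Sigma$ of $\ell+1$ indices and, for $j\in\Sigma$, vectors $t_j$ and polynomials $D_j$ over $K$. By Łoś's theorem, (2) holds with $\sum_iW_i$ in place of $w$.

**Step 1: the blocks are independent over $L$.** Fix $j$. Let $f_1,\dots,f_e$ be monomials in the entries of $W_j$ that are linearly independent over $L$. We claim that they remain independent over $L[W_i:i\ne j]$.

If not, clearing denominators gives a relation $\sum_af_aG_a=0$, with $G_a\in K[v,v',W_i:i\neq j]$ not all zero. Use the coordinates $x=v+jv'$ and $y=v'$. For $i\ne j$,

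$$v+iv'=(i-j)\big(y+x/(i-j)\big).$$

Since $b\ge3$, both $v$ and $v'$ are linear combinations of these $b-1$ forms. So the $G_a$ are represented by $(b-1,r)$-ridge sums, with $r$ independent of $k$. The $f_a$ are represented by polynomials in $x$ alone.

For almost all $k$, the vector $(f_a)$ is therefore orthogonal to the space $E$ of Lemma 11. That space contains a non-zero vector of degree at most $\Gamma(b-1,r,e)$. These vectors define a non-trivial relation among the $f_a$ over $L$, a contradiction.

It follows that the multiplication map $\bigotimes_jL[W_j]\to\Omega$, with the tensor product taken over $L$, is injective.

**Step 2: each block defines an irreducible variety.** Suppose that a non-zero rational function, in lowest terms, is a root of a polynomial with polynomial coefficients. Then its numerator and denominator divide the lowest and highest non-zero coefficients. So its degree is bounded by theirs, and hence $L$ is algebraically closed in $\Omega$. In characteristic zero, this means that $\Omega/L$ is a regular extension [15, Chapter VIII, §4].

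Let $\mathfrak p_j$ be the ideal of polynomials over $L$ that vanish at $W_j$. By regularity, $\mathfrak p_j\otimes\bar L$ is prime. Let $Y_j\subseteq\bar L^\ell$ be its variety. By Step 1, a polynomial over $L$ vanishes at $(W_1,\dots,W_b)$ if and only if it vanishes on $Y_1\times\dots\times Y_b$.

**Step 3: one block acts linearly.** Add the varieties $Y_j$, for $j\in\Sigma$, one at a time, starting from $\{0\}$ and taking Zariski closures. The partial sums are irreducible, and their dimensions are non-decreasing and at most $\ell$. So at some step $j\in\Sigma$, the current sum $Z$ satisfies $\dim\overline{Z+Y_j}=\dim Z$.

Then $Z+a=\overline{Z+Y_j}$ for every $a\in Y_j$. Hence all differences of points of $Y_j$ stabilize $Z$. The stabilizer of $Z$ is a closed subgroup of $\bar L^\ell$, which in characteristic zero is a linear subspace. So it contains $\Lambda=\mathrm{span}(Y_j-Y_j)$, and $\Lambda$ stabilizes the full sum $Y=\overline{Y_1+\dots+Y_b}$.

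By Step 2, $D_j(v,v',\cdot)$ vanishes on $Y$. If $t_j$ were in $\Lambda$, then $D_j(v,v',\cdot+t_j)$ would also vanish on $Y$, and therefore at $\sum_iW_i$. This contradicts (2), so $t_j\notin\Lambda$.

**Step 4: extracting the relation.** Since $t_j\notin\Lambda$, some affine function vanishes on $Y_j$ and has a linear part that does not annihilate $t_j$. The ideal of $Y_j$ is $\mathfrak p_j\otimes\bar L$, so we may take this function in $\mathfrak p_j$. Clearing denominators, in the coordinates of Step 1, gives

$$\langle U,W_j\rangle=c,\qquad\langle U,t_j\rangle\ne0,\qquad U\in K[x,y]^\ell,\quad c\in K[x,y].$$

The representatives of $W_j$ do not involve $y$. So we may pass to the coefficient of a monomial in $y$ that occurs in $\langle U,t_j\rangle$, and assume that $U$ and $c$ depend only on $x$. Their degrees are at most some integer $k_0$. By Łoś's theorem, the counterexample for some $k\ge k_0$ satisfies the conclusion of the lemma, a contradiction. □

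## C Deferred proofs from Section 6

*Proof of Theorem 16.* Fix the coins of the scheme. Share an input $u$ as $(x+y,\ -y,\ u-x,\ 0,\dots,0)$. Let $M(x_1,x_2)$ be the vector of all $e$ monomials of degree at most $d$ in the entries of $f_1(x_1)$ and $f_2(x_2)$. Put $G(x,y)=M(x+y,-y)$. Each output of $D$ has the form

$$\langle G(x,y),H(u-x)\rangle$$

for some vector $H$ of polynomials.

Let $X$ be the set of $u\in\mathbb F^n$ for which all these outputs are zero as polynomials in $(x,y)$. Their degree is at most $d\Delta<q$, so completeness gives $\mathcal L\subseteq X$. If $u\in X$, the scheme accepts the shares $(0,0,u,0,\dots,0)$. So each $u\notin\mathcal L$ lies in $X$ with probability at most $\epsilon$. It remains to test membership in $X$ with a linear sketch.

The entries of $G$ are $(2,1)$-ridge sums of degree at most $d\Delta$. Take $E$ and $\omega$ from Lemma 11. Then $\deg\omega<e!$ and $\deg\omega<\mathrm{char}\,\mathbb F$. We first show that $\omega$ depends on only $\ell^2$ linear forms. In Steps 1 and 2 we work over $K=\bar{\mathbb F}$.

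**Step 1: the two Jacobians share few directions.** Let $J_1(x_1)$ and $J_2(x_2)$ be the Jacobian matrices of $f_1$ and $f_2$. Their row spaces over $K(x_1,x_2)$ intersect in a space spanned by vectors

$$g(x_1,x_2)=\alpha J_1(x_1)=\beta J_2(x_2),$$

where $\alpha$ and $\beta$ are polynomial row vectors.

Consider all specializations $g(a,x_2)$ of such vectors, for $a\in K^n$. They lie in the row space of $J_2$ over $K(x_2)$. So at most $\ell$ of them, taken at points $a_1,\dots,a_\ell$, span the rest. Put

$$V=\bigcap_i\ker J_1(a_i)\subseteq K^n,$$

which has codimension at most $\ell^2$.

Each $t\in V$ is orthogonal to the spanning specializations, hence to all specializations, and hence to every $g$. The orthogonal complement of the intersection of the row spaces is the sum of the kernels. So $t=t_1+t_2$, where $t_1,t_2\in K(x_1,x_2)^n$ satisfy $J_1t_1=0$ and $J_2t_2=0$.

**Step 2: $\omega$ is constant along $V$.** Write subscripts for Jacobian matrices. The chain rule gives $M_{x_1}t_1=0$ and $M_{x_2}t_2=0$. Therefore

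$$G_x\,t=M_{x_1}t=M_{x_1}t_2=(M_{x_1}-M_{x_2})\,t_2=G_y\,t_2 .$$

The columns of $G_y$ lie in the span of $E$ over $K(x,y)$, so $G_x\,t$ does too. Its coefficient vectors with respect to $y$ thus lie in $E$. These are the derivatives $\partial_t$ of the vectors that span $E$, so $E$ is closed under $\partial_t$.

It follows that $\partial_t\omega$ is a multiple of $\omega$. The factor is a polynomial, since the entries of $\omega$ are coprime. Comparing degrees shows that it is zero.

**Step 3: the sketch.** The equation $\partial_t\omega=0$ is a linear condition on $t$ with coefficients in $\mathbb F$. By Steps 1 and 2, its solution space is $\ker Q$ for some $Q\in\mathbb F^{\ell^2\times n}$. Since $\deg\omega<\mathrm{char}\,\mathbb F$, the entries of $\omega$ are polynomials in $Qx$. So $E$ is spanned by vectors $c(Qx)$, with $c$ of degree less than $e!$.

Now $u\in X$ if and only if $\langle c(Qx),H(u-x)\rangle\equiv0$ for every such $c$ and every output $H$. Substituting $x=u-x'$ turns this condition into

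$$\langle c(Qu-Qx'),H(x')\rangle\equiv0\quad\text{as a polynomial in }x'.$$

The coefficient of each monomial in $x'$ is a polynomial in $Qu$ of degree less than $e!$. The sketching scheme samples the coins, uses the matrix $Q$, and outputs a basis for the span of these coefficients. It accepts exactly the inputs in $X$. □
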